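# Game-Optimal Best-of-Both-Worlds Regret in Partial Monitoring Is as Hard as Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how close an efficient best-of-both-worlds algorithm for partial monitoring can come to the optimal stochastic regret of a given game. We compare algorithms by the smallest $V$ such that their regret is at most $V/\Delta_{\min}$ for every outcome distribution with a unique optimal action, where $\Delta_{\min}$ is the minimum gap.

For every $\delta\in(0,1)$, we construct a family of non-degenerate locally observable games with $k$ actions, at most $k$ outcomes, and horizon $T=k^{O(\log k)}$. On this family, a polynomial-time algorithm attains the optimal $V$ within a factor $1+\delta$. So does a computationally unrestricted algorithm that also tolerates corruptions and is within $O(\log^{3/2}T)$ of the minimax adversarial regret.

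In contrast, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, every polynomial-time algorithm whose regret at corruption level $C$ obeys a prescribed bound $\mathrm{poly}(k/\Delta_{\min})+O(C)$ loses a factor $(1-\delta)\ln k$ on infinitely many games of the family. This factor is tight on the family. A loss of $\Omega(\log k)$ remains if we require only adversarial regret $T^\alpha$ for a prescribed $\alpha<1$. The reason is that the stochastic regime alone calls for a fractional set cover, whereas the regimes together call for an integral one.

## 1 Introduction

A partial monitoring (PM) game $\mathcal G=(L,\Phi)$ has $k$ actions, $d$ outcomes, a loss matrix $L\in[0,1]^{k\times d}$, and a feedback matrix $\Phi$. Both matrices are known. In round $t=1,\dots,T$, an opponent selects an outcome $x_t$ and the learner selects an action $A_t$. The learner pays $L_{A_tx_t}$ but sees only $\Phi_{A_tx_t}$. The regret is
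$$R_T=\max_a R_T(a),\qquad R_T(a)=\mathbb E\Big[\sum_{t=1}^T(L_{A_tx_t}-L_{ax_t})\Big].$$

Outcomes are i.i.d. in the *stochastic regime* and may depend arbitrarily on the past in the *adversarial regime*. In both regimes, exploration can be planned by convex optimization. Komiyama et al. (2015) express the stochastic coefficient of $\log T$ as a semi-infinite linear program. Lattimore and Szepesvári (2020a) obtain the minimax adversarial rates in $T$ by solving a convex program in each round.

A best-of-both-worlds (BOBW) algorithm performs well in both regimes without being told which one it faces (Bubeck and Slivkins, 2012). Tsuchiya, Ito and Honda (2023) gave the first such algorithms for PM, again using convex optimization. For non-degenerate locally observable games with at most $m$ symbols per action, their stochastic bound is
$$\mathcal R=O\big(m^2k^4\log(T)\log(kT)/\Delta_{\min}\big),$$
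and their bound at corruption level $C$ is $O(\mathcal R+\sqrt{C\mathcal R})$. They proposed removing the excess factors in $T$ and $k$, and later work removed several of them.

The natural end point of these improvements is an efficient BOBW algorithm whose stochastic bound is the best possible for the game at hand. We show that this end point cannot be reached under standard complexity assumptions. The obstruction arises even in games where robustness has essentially no statistical cost.

**Table 1.** The best stochastic bound $V/\Delta_{\min}$ on the family of Theorem 8, relative to the optimum over all algorithms. Robustness is defined in Section 2. The lower bound in the last row assumes $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$.

| requirement | computation | worst-case ratio to the optimal $V$ |
|---|---|---|
| stochastic regime only | polynomial time | at most $1+\delta$ |
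| robust and nearly minimax | unrestricted | at most $1+\delta$ |
| robust and nearly minimax | polynomial time | $(1\pm\delta)\ln k$ |

### 1.1 Contribution of This Study

We associate a locally observable game with any set system and a small parameter $\varepsilon$. Let $\tau$ and $\tau^*$ be the integral and fractional cover numbers of the system, and let $r\approx\log T/\log(1/\varepsilon)$. Up to the error terms given in Theorems 3, 4 and 7, we prove the following.

- The optimal $V$ is $\tau^*r$, and it is attained efficiently.
- The optimal $V$ among robust algorithms is $\tau r$.
- A cover of size $K$ gives a robust algorithm with $V\le Kr$. Conversely, a cover of size $V/r$ can be read off from the actions of any robust algorithm.

These statements are unconditional. Together with the hardness of set cover, they give Table 1. They also give an arbitrarily large constant separation at polynomial horizons, assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Finally, they show that the optimal asymptotic coefficient of $\log T$ among corruption-tolerant algorithms is NP-hard to approximate within $(1-\delta)\ln k$.

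Our lower bounds compare an algorithm with the optimum of each game. They do not determine the best worst-case polynomial in $k$ and $m$. We prove tightness of the factor $\ln k$ only for the games constructed here.

### 1.2 Technical Summary

Our games have a default action with loss $\varepsilon$ and many rival actions with losses in $\{0,1\}$. Each set in the system is a costly action that inspects the corresponding rivals.

In the stochastic regime, a rival that loses in $r$ inspections can be dismissed, whenever those inspections occur. Covering every rival $r$ times is essentially a fractional problem when $r$ is large.

Against an opponent, the timing matters. A rival that has lost for $u$ rounds can overtake the default by round $u/\varepsilon$. A robust algorithm must therefore inspect almost every rival in each of about $r$ disjoint time windows, and each window contains nearly an integral cover.

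For the converse, we play each set of a given cover at memoryless random times. After each play, its rate is multiplied by $\varepsilon$. A rival can escape an inspection only by incurring losses, and in expectation those losses pay for the wait until the next inspection. This uses no more inspections per rival than the stochastic regime does.

### 1.3 Related Work

Tsuchiya et al. (2024) improved the locally observable bound to $O(\sum_{a\ne a^*}k^2m^2\log T/\Delta_a)$. For globally observable games, Dann et al. (2023) and Tsuchiya and Ito (2024) give $O(c_{\mathcal G}^2\log k\log T/\Delta_{\min}^2)$, where $c_{\mathcal G}$ depends on the game.

The closest lower bounds are statistical. Auer and Chiang (2016) and Lee et al. (2021) show that high-probability adversarial guarantees force stochastic regret of order $\log^2T$. Abbasi-Yadkori et al. (2018) find a price for robustness in best-arm identification. The recent preprint arXiv:2612.50364 gives linear bandit instances on which robustness to predictable drift costs a factor $\Omega(\log k)$ over the stochastic constant. Those bounds apply regardless of running time. In our family, unrestricted algorithms pay almost nothing and efficient ones pay $\ln k$.

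Integral and fractional dominating sets both appear in learning with feedback graphs (Buccapatnam et al., 2014; Alon et al., 2015; Chen et al., 2021). Hazan and Koren (2016) separate stochastic and adversarial learning in an oracle model. Boone and Maillard (2025) prove hardness of the stochastic regret constant for Markov decision processes. In those results, the computational difficulty is present within one regime. We know of no earlier example where it is created by combining the regimes.

Several of our tools are borrowed. Geometrically growing windows and compensation by negative regret appear in Auer and Chiang (2016). Section 3 follows the log-barrier analyses of Wei and Luo (2018) and Ito (2021), with the self-bounding technique of Zimmert and Seldin (2021). Section 4 uses greedy rounding in the style of Young (1995).

## 2 Background

**Notation.** Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$. The unit vector $e_x$ also denotes the point mass at $x$. We use the Bretagnolle–Huber inequality
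$$\mathbb P(E^c)+\mathbb P'(E)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\big).$$

**Partial Monitoring.** The *cell* of an action is the set of outcome distributions under which it is optimal. A game is *non-degenerate* if every nonempty cell has dimension $d-1$. Two actions with such cells are *neighbors* if their cells meet in dimension $d-2$. A non-degenerate game is *locally observable* if, for all neighbors $a,b$, there are functions $f,g$ with $L_{ax}-L_{bx}=f(\Phi_{ax})+g(\Phi_{bx})$ for every $x$.

**Regimes and Performance Measures.** In every regime, $x_t$ is chosen without knowledge of the learner's random draw in round $t$. In the *corrupted regime* of Tsuchiya et al. (2023), the opponent replaces i.i.d. outcomes $x'_t\sim\nu$ by $x_t$, and
$$C=\mathbb E\sum_t\|Le_{x_t}-Le_{x'_t}\|_\infty .$$
We consider distributions $\nu$ with a unique optimal action $a^*$. We write $\Delta_{\min}$ for the smallest gap of another action under $\nu$. If $Q$ is the expected number of rounds with $A_t\ne a^*$, then
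$$R_T\ge R_T(a^*)\ge\Delta_{\min}Q-2C.\tag{1}$$

Algorithms may know $T$. For an algorithm $\pi$, define
$$V_T(\pi)=\sup_\nu\ \Delta_{\min}(\nu)\,R_T(\pi,\nu),\qquad V_T^*=\inf_\pi V_T(\pi),$$
where $R_T(\pi,\nu)$ is the stochastic regret. Thus $V_T^*/\Delta_{\min}$ is the best bound of this form for the game, with no robustness requirement.

An algorithm is *$\beta$-robust* on $(\mathcal G,T)$ if, throughout the corrupted regime,
$$R_T\le(k/\Delta_{\min})^\beta+\beta C.$$
This is a weak requirement. For example, the locally observable algorithm of Tsuchiya et al. (2023) is $7$-robust when $m\le k$, $\log T=O(\log^2k)$, and $k$ is large.

An algorithm is *efficient* if it is a single randomized program that receives $(L,\Phi,T)$ and, in each round, takes time polynomial in the length of this input.

**Set Cover.** Let $\mathcal S$ be a family of distinct nonempty subsets of $[n]$ whose union is $[n]$. Let $\tau$ be the minimum size of a cover. Let $\tau^*$ be the minimum of $\sum_Sy_S$ over $y\ge0$ satisfying $\sum_{S\ni b}y_S\ge1$ for every $b$. We use three published results.

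- **(F1)** If all sets have size at most $h$, the greedy algorithm finds a cover of size at most $(1+\log h)\tau^*$ (Lovász, 1975).
- **(F2)** For every $\gamma>0$, approximating $\tau$ within $(1-\gamma)\log(n+|\mathcal S|)$ is NP-hard (Dinur and Steurer, 2014, strengthening Feige, 1998).
- **(F3)** For every sufficiently large constant $h$, approximating $\tau$ within $\log h-O(\log\log h)$ is NP-hard when all sets have size at most $h$ (Trevisan, 2001).

**Covering Games.** Let $1/\varepsilon\ge4$ be an integer. The game $\mathcal G(\mathcal S,\varepsilon)$ has outcomes $0,1,\dots,n$ and the following $k=1+n+|\mathcal S|$ actions.

| action | loss at outcome $x$ | feedback at outcome $x$ |
|---|---|---|
| default $0$ | $\varepsilon$ | $0$ |
| rival $b\in[n]$ | $\mathbf 1[x\ne b]$ | $x$ if $x=b$, otherwise $0$ |
| probe $S\in\mathcal S$ | $1-\frac12\mathbf 1[x\in S]$ | $x$ if $x\in S$, otherwise $0$ |

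An action *covers* $b$ if it is rival $b$ or a probe containing $b$. Throughout, $T\ge k$ and
$$r=\big\lceil\log T/\log(1/\varepsilon)\big\rceil,\qquad\text{so that }\ \varepsilon^r\le1/T.$$

**Lemma 1.** *The game $\mathcal G(\mathcal S,\varepsilon)$ is non-degenerate, locally observable, and has no two equal loss rows. Every probe has larger loss than the default at every outcome. For $T\ge1/\varepsilon$, the minimax regret is $\Omega(\sqrt{\varepsilon T})$.*

Lemmas 1 and 2 are proved in Appendix A. Until Section 6, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Follow-the-Regularized-Leader on a Shortlist

Both of our algorithms use probes to select a few rivals and run follow-the-regularized-leader (FTRL) on them. Set
$$\ell=\lceil\log(2krT)\rceil,\qquad N=5\ell r,\qquad \Gamma=(N+1)\log T=O(\log^3T).$$

There are slots $0,\dots,N$, each initially holding the default. In each round, a *probing rule* decides whether to play a probe. If that probe returns a rival, the rule may *nominate* it. A nominated rival that holds no slot takes the next unused slot among $1,\dots,N$, if one remains. It holds that slot from the next round onward.

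In a round without a probe, we compute
$$q_t=\arg\min_q\Big\{\Big\langle\sum_{s<t}\hat z_s,q\Big\rangle+\lambda_t\psi(q)\Big\},\qquad \psi(q)=-\sum_{i=0}^N\log\big((N+1)q_i\big),\tag{2}$$
over probability vectors with all entries at least $1/((N+1)T)$. We draw $I_t\sim q_t$ and play the action in slot $I_t$. Its feedback determines its loss, so we can set
$$z_t=L_{A_tx_t}-\varepsilon,\qquad \hat z_t=\frac{z_t}{q_{t,I_t}}e_{I_t},\qquad v_t=z_t^2\|e_{I_t}-q_t\|_2^2.$$
These three quantities are zero in probe rounds. The regularization weight is $\lambda_t=(4+\Gamma^{-1}\sum_{s<t}v_s)^{1/2}$.

Problem (2) is a separable convex program with data bounded by $\mathrm{poly}(T)$. As usual, we analyze its exact solution; a sufficiently small inverse-polynomial error in $T$ changes the bounds by $O(1)$.

**Lemma 2.** *Let $a\in\{0,\dots,n\}$ attain the maximum defining $R_T$. Suppose that $P\ge0$ satisfies*
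$$\mathbb E[\text{number of probe rounds}]+\mathbb E\sum_{t:\ a\text{ holds no slot}}(\varepsilon-L_{ax_t})\le P.\tag{3}$$
*Then $R_T\le P+O(\sqrt{\Gamma\varepsilon T}+\Gamma)$. In the corrupted regime, we also have*
$$R_T\le P+O\bigg(\frac{\Gamma}{\Delta_{\min}}+\sqrt{\frac{\Gamma(P+C)}{\Delta_{\min}}}\bigg).\tag{4}$$

In particular, if (3) holds for every stochastic environment, then
$$V_T\le P+O(\Gamma+\sqrt{\Gamma P}).\tag{5}$$

To check that the slots suffice, let $X_t$ indicate a nomination in round $t$, and let $\rho_t$ be its conditional probability. Since $1+(e-1)\rho_t\le e^{2\rho_t}$, the process $\exp(\sum_{s\le t}(X_s-2\rho_s))$ is a supermartingale. Hence
$$\Pr\Big[\sum_tX_t>2\sum_t\rho_t+\ell\Big]\le e^{-\ell}.\tag{6}$$

## 4 Stochastic Case

This section shows that the fractional cover number governs $V_T^*$.

### 4.1 Proposed Algorithm

**Algorithm 1** (rational parameter $\eta\in(0,1]$).

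1. Start with an empty list. Give each $b\in[n]$ weight $(1+\eta)^{-j}$, where $j$ is the number of entries of the list that contain $b$.
2. Repeatedly append a set of largest total weight, until every element belongs to at least $r$ entries.
3. Play the list in the first rounds. Nominate $b$ if it is returned by one of the first $r$ entries containing $b$.
4. Use (2) in the remaining rounds.

### 4.2 Regret Analysis for the Stochastic Regime

**Theorem 3.** *Algorithm 1 is efficient for fixed $\eta$ and satisfies (5) with*
$$P=(1+\varepsilon)(1+\eta)\,\tau^*\big(r+\eta^{-1}\log n\big)+3.$$
*Conversely,*
$$V_T^*\ge(1-\varepsilon)^2\,\tau^*\,\frac{\log\big(\varepsilon^2T/(32kr)\big)}{\log(2/\varepsilon)}.\tag{7}$$

**Proof.** *Upper bound.* Averaging over an optimal fractional cover shows that some set always carries at least a $1/\tau^*$ fraction of the weight. After $j$ steps, the total weight is therefore at most $n\exp(-j\eta/((1+\eta)\tau^*))$. While the list is incomplete, the total weight exceeds $e^{-\eta r}$. The final length $M$ thus satisfies
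$$M\le(1+\eta)\tau^*(r+\eta^{-1}\log n)+1.$$

Under $\nu$, the nomination probabilities sum to at most $\sum_br\nu_b\le r$. By (6), there are more than $N$ nominations with probability at most $1/T$.

If $a^*$ is the default or $M\ge T$, the left side of (3) is at most $(1+\varepsilon)M$. Otherwise $a^*$ is a rival $b$ with $\nu_b>1-\varepsilon$. It is never nominated with probability at most $\varepsilon^r\le1/T$. The left side of (3) is then at most $M+\varepsilon M+\varepsilon T\cdot2/T\le P$.

*Lower bound.* Let an algorithm have $V_T=V$. The right side of (7) is at most $kr$, so we may assume $V\le kr$. Compare $e_0$ with
$$\mu_b=\tfrac\varepsilon2e_0+(1-\tfrac\varepsilon2)e_b.$$
Under $e_0$, every nondefault action has gap $1-\varepsilon$. Under $\mu_b$, rival $b$ is optimal and the default has the minimum gap $\varepsilon/2$.

Let $E$ be the event that the default is played more than $T/2$ times. Markov's inequality gives
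$$\Pr\nolimits_{e_0}[E^c]+\Pr\nolimits_{\mu_b}[E]\le\frac{2V}{(1-\varepsilon)^2T}+\frac{8V}{\varepsilon^2T}\le\frac{16kr}{\varepsilon^2T}.$$
An action covering $b$ contributes $\log(2/\varepsilon)$ to the divergence between the two transcripts. Every other action contributes zero. By the Bretagnolle–Huber inequality,
$$\mathbb E_{e_0}[\text{number of rounds covering }b]\ge\frac{\log(\varepsilon^2T/(32kr))}{\log(2/\varepsilon)}.$$

This holds for every $b$. Replace each play of a rival by a fixed set containing it. By the definition of $\tau^*$, the expected number of nondefault plays is at least $\tau^*$ times the right side. Multiplying by $(1-\varepsilon)^2$ proves (7). ∎

## 5 Best-of-Both-Worlds Case

This section converts covers into robust algorithms and robust algorithms into covers.

### 5.1 Proposed Algorithm

**Algorithm 2** (input: a cover $\mathcal K\subseteq\mathcal S$ of size $K$).

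Assign each rival $b$ to one set $S(b)\in\mathcal K$ containing it. A probe is in *stage* $j$ if it has been played $j-1$ times. Let $p_j=\varepsilon^{j-1}/K$. In each round:

1. Select at most one probe from $\mathcal K$, giving probability $p_j$ to each probe in stage $j\le r$. Probes in stage $r+1$ are no longer used.
2. If probe $S$ is selected, play it. If it returns $b\in[n]$ and $S(b)=S$, nominate $b$.
3. If no probe is selected, use (2).

The probabilities in step 1 sum to at most one. Given the cover, the algorithm is efficient.

### 5.2 Regret Analysis for All Three Regimes

**Theorem 4.** *Algorithm 2 satisfies (3) against every opponent, with $P=K(r+1)+1$. It therefore satisfies (4) and (5), and its adversarial regret is at most $P+O(\sqrt{\Gamma\varepsilon T}+\Gamma)$.*

The main step bounds the cost of overlooking a rival.

**Lemma 5.** *Fix $b\in[n]$. Let $\theta$ be the first round in which $b$ is nominated, or $T$ if there is none. Against every opponent,*
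$$\mathbb E\sum_{t\le\theta}\big(\varepsilon-\mathbf 1[x_t\ne b]\big)\le\varepsilon K.$$

**Proof.** Let $H_j$ consist of the rounds $t\le\theta$ at whose start $S(b)$ is in stage $j$. Whether $t\in H_j$ is known before round $t$. Put $w_j=\Pr[H_j\ne\emptyset]$.

For $j\le r$, the probe is played with probability $p_j$ in each round of $H_j$, and at most once in all of $H_j$. Hence
$$\mathbb E|H_j|\le w_j/p_j.$$
This also holds for $j=r+1$, because $|H_{r+1}|\le T\le1/p_{r+1}$.

If $H_{j+1}$ is nonempty, the probe was played in some round $t\in H_j$ with $x_t\ne b$. The outcome is chosen before the learner's draw, so
$$w_{j+1}\le p_j\,\mathbb E\sum_{t\in H_j}\mathbf 1[x_t\ne b].$$
Since $p_{j+1}=\varepsilon p_j$, it follows that
$$\varepsilon\,\mathbb E|H_{j+1}|\le\frac{w_{j+1}}{p_j}\le\mathbb E\sum_{t\in H_j}\mathbf 1[x_t\ne b].$$
Sum over $j=1,\dots,r$, and use $\varepsilon\,\mathbb E|H_1|\le\varepsilon K$. ∎

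**Lemma 6.** *Against every opponent, Algorithm 2 makes more than $N$ nominations with probability at most $1/T$.*

**Proof.** Except with probability $Kre^{-\ell}$, every stage $j\le r$ of every probe lasts at most $\ell/p_j$ rounds. On this event, no probe is in stage $j$ after round $\sum_{i\le j}\ell/p_i\le2\ell/p_j$.

Given the past and $x_t$, only the probe $S(x_t)$ can produce a nomination, and none can if $x_t=0$. Thus $\rho_t$ is at most the largest probability of a single probe. On the event above,
$$\sum_t\rho_t\le\sum_{j=1}^rp_j\cdot\frac{2\ell}{p_j}=2\ell r.$$
By (6), the number of nominations is at most $4\ell r+\ell\le N$, except with total probability $(Kr+1)e^{-\ell}\le1/T$. ∎

**Proof of Theorem 4.** There are at most $Kr$ probe rounds, which settles (3) for $a=0$. Let $a$ be a rival. If there are at most $N$ nominations, it holds no slot exactly in rounds $t\le\theta$. By Lemma 6, any further rounds without a slot contribute at most $\varepsilon T/T$ in expectation. By Lemma 5, the left side of (3) is at most $Kr+\varepsilon K+\varepsilon\le P$. ∎

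### 5.3 Extracting a Cover from Any Robust Algorithm

Let $x^{b,u}$ be the outcome sequence that equals $0$ for $u$ rounds and $b$ afterward. It is a corruption of $e_b$ with $C=u$ and $\Delta_{\min}=\varepsilon$.

**Theorem 7.** *Let $D\ge1$ and $\Lambda\ge2$ be integers, let $B\ge0$, and suppose that $J=\lfloor\log(T/D)/\log\Lambda\rfloor\ge1$. Suppose that $\pi$ has regret at most $D+Bu$ on $x^{b,u}$ for all $b\in[n]$ and $u\le T$. From one run of $\pi$ on the all-zero sequence, one can compute in time $\mathrm{poly}(k,T)$ a cover of expected size at most*
$$\frac{R_T(\pi,e_0)}{(1-\varepsilon)J}+\frac{n(B+2)}{\varepsilon(\Lambda-1)}.\tag{8}$$
*In particular, (8) is at least $\tau$.*

A $\beta$-robust algorithm meets the regret hypothesis with $D=\lceil(k/\varepsilon)^\beta\rceil$ and $B=\beta$. An algorithm with adversarial regret at most $T^\alpha$ meets it with $D=\lceil T^\alpha\rceil$ and $B=0$.

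**Proof.** Fix $b$ and $u\ge D$. In the all-zero run, let $Y$ be the number of consecutive rounds immediately after round $u$, up to the horizon, in which the action does not cover $b$.

Run $\pi$ on $x^{b,u}$ with the same random bits. Actions that do not cover $b$ return $0$ at outcome $b$. The two runs therefore agree through round $u+Y$. On $x^{b,u}$, the regret against $b$ is:

- at least $-1$ in each of the first $u$ rounds;
- at least $\varepsilon$ in each of the next $Y$ rounds;
- nonnegative in each later round.

Consequently $\varepsilon\,\mathbb EY-u\le D+Bu$, and so $\mathbb EY\le(B+2)u/\varepsilon$. If $\Lambda u\le T$, Markov's inequality gives
$$\Pr\nolimits_{e_0}\big[b\text{ is not covered in }(u,\Lambda u]\big]\le\frac{B+2}{\varepsilon(\Lambda-1)}.\tag{9}$$

Consider the $J$ disjoint windows $(D\Lambda^j,D\Lambda^{j+1}]$ for $0\le j<J$. Each window yields a cover: take the probes played in it, one set for each rival played in it, and one set for each element not covered in it.

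The expected total number of nondefault plays is $R_T(\pi,e_0)/(1-\varepsilon)$. Together with (9), this bounds the expected average size of the $J$ covers by (8). Output the smallest one. ∎

## 6 Computational Lower Bounds

### 6.1 Separation at Finite Horizons

**Theorem 8.** *Fix $\delta,\alpha\in(0,1)$ and an integer $\beta\ge2$. There is an infinite family of pairs $(\mathcal G,T)$, where $\mathcal G$ is a covering game and $T=k^{O(\log k)}$, with the following properties.*

1. *An efficient algorithm has $V_T\le(1+\delta)V_T^*$ on every member.*
2. *A computationally unrestricted algorithm has $V_T\le(1+\delta)V_T^*$ on every member, is $2$-robust, and has adversarial regret within a factor $O(\log^{3/2}T)$ of minimax.*
3. *An efficient algorithm has all the guarantees in item 2, with $(1+\delta)\log k$ in place of $1+\delta$.*
4. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, neither of the following is achieved by an efficient algorithm on all but finitely many members:*
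   - *(a) $\beta$-robustness together with $V_T\le(1-\delta)(\log k)\,V_T^*$;*
   - *(b) adversarial regret at most $T^\alpha$ together with $V_T\le(1-\delta)(1-\alpha)(\log k)\,V_T^*$.*

*For every sufficiently large constant $h$, there is also a family with $T=k^{O(1)}$ for which items 1–4 hold with $\log h$ in place of $\log k$. For that family, item 4 needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

Item 4 places no restriction on the design of the algorithm. It applies to every efficiently computable choice of regularizer, learning rate, estimator, and exploration program.

**Proof.** *The family.* Choose $\eta\le\min\{1/4,\delta/2\}$ sufficiently small in terms of $\delta$ and $\alpha$, with $1/\eta$ an integer. Then choose $h_0$ sufficiently large in terms of $\eta$ and $\beta$. Take $h=k$ for the first family and a constant $h$ for the second. In both cases require $k\ge h\ge h_0$, and set
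$$\varepsilon=h^{-1/\eta},\qquad r=\eta^{-2}\lceil\log_2k\rceil,\qquad T=\varepsilon^{-r}=k^{O(\log h)}.$$
The family consists of the pairs $(\mathcal G(\mathcal S,\varepsilon),T)$ for which all sets have size at most $h$ and
$$\tau^*\ge\log^6k,\qquad \tau\le(1+\eta)\tau^*.\tag{10}$$
It is infinite, since it contains all large systems of singletons.

*Items 1–3.* Below, constants in $O(\eta)$ are absolute. We have $\varepsilon\le\eta$, $\log n\le\eta^2r$, and $\log2\le\eta\log(1/\varepsilon)$. Also, $\Gamma=O(\eta^{-9}\log^6k)$ and $\tau^*r\ge\log^7k$. Hence $\Gamma\le\eta^2\tau^*r$ when $h_0$ is large. Theorems 3 and 4 now give
$$(1-O(\eta))\tau^*r\le V_T^*\le V_T(\text{Algorithm 1})\le(1+O(\eta))\tau^*r,\tag{11}$$
$$V_T(\text{Algorithm 2})\le(1+O(\eta))Kr.$$

This proves item 1. For the stochastic bound in item 2, give Algorithm 2 a minimum cover and use (10). For the one in item 3, give it the greedy cover and use (F1).

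For either cover, $P\le k(r+1)+1$. By (4) and the AM–GM inequality,
$$R_T\le2P+O(\Gamma/\Delta_{\min})+C\le(k/\Delta_{\min})^2+C,$$
so the algorithm is $2$-robust. Since $\varepsilon T\ge\sqrt T\ge k^{32}$, its adversarial regret is $O(\sqrt{\Gamma\varepsilon T})$. Lemma 1 completes items 2 and 3.

*Item 4: covers for members of the family.* Suppose that an efficient $\pi$ achieves (a) or (b). Apply Theorem 7 with $\Lambda=h^2/\varepsilon$ and the values of $D,B$ listed after its statement. Then $\log\Lambda=(1+2\eta)\log(1/\varepsilon)$.

In case (a), $\log D\le\eta\log T$ for large $h_0$, so $J\ge(1-O(\eta))r$. In case (b), $J\ge(1-\alpha-O(\eta))r$. Since $n\le h\tau$, the second term of (8) is at most $2(\beta+2)\tau/h\le\eta\tau$.

For the first term, use $R_T(\pi,e_0)\le V_T(\pi)/(1-\varepsilon)$ and (11). In both cases, for small enough $\eta$, the extracted cover has expected size at most
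$$(1-\delta/2)\,\tau\log h.$$
By Markov's inequality, its size is at most $(1-\delta/4)\tau\log h$ with probability at least $\delta/4$. Taking the best of $O(1/\delta)$ runs raises this probability to $2/3$.

*Item 4: arbitrary set systems.* Let $\mathcal S_0$ have $n_0$ elements and sets in total, with $n_0$ large. In the constant-$h$ case, assume that its sets have size at most $h$. Let $\mathcal S$ consist of $g=\lceil\log n_0\rceil^7$ disjoint copies of $\mathcal S_0$. Both cover numbers are multiplied by $g$, and
$$\log k=(1+o(1))\log n_0,\qquad \tau^*\ge g\ge\log^6k.$$

Run the extraction above on $\mathcal S$, run the greedy algorithm, and keep the smaller cover. There are two cases.

- If $\tau\le(1+\eta)\tau^*$, the game belongs to the family, and the extraction guarantee applies.
- Otherwise, (F1) bounds the size of the greedy cover by $(1+\log h)\tau/(1+\eta)$.

With probability at least $2/3$, we therefore obtain a cover of size at most $(1-\eta/2)\tau\log h$. Restricting it to the copy in which it uses the fewest sets gives the same approximation ratio for $\mathcal S_0$.

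The total time is $\mathrm{poly}(k,T)$. If $h=k$, this is $n_0^{O(\log n_0)}$, and (F2) gives $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. If $h$ is a sufficiently large constant, the time is polynomial, and (F3) gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### 6.2 Hardness of the Asymptotic Coefficient

When the game is fixed and $T\to\infty$, a learner eventually has time to find a minimum cover. The difficulty then appears in evaluating the optimal coefficient.

Define $c(\mathcal G,\nu)$ as the infimum of $\limsup_TR_T(\pi,\nu)/\log T$ over algorithms with the following property. For some $\kappa$ and all large $T$,
$$R_T\le(\log T)^\kappa/\Delta_{\min}+C$$
holds throughout the corrupted regime. For non-degenerate locally observable games, this class includes the algorithm of Tsuchiya et al. (2023).

**Corollary 9.** *For every covering game,*
$$\frac{(1-\varepsilon)(\tau-1)}{\log(4n/\varepsilon)}\le c(\mathcal G,e_0)\le\frac{(1-\varepsilon)\tau}{\log(1/\varepsilon)}.\tag{12}$$
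*For every $\delta\in(0,1)$, it is NP-hard to approximate $c(\mathcal G,\nu)$ within $(1-\delta)\log k$, even for non-degenerate locally observable games and point masses $\nu$.*

**Proof.** Algorithm 2 with a minimum cover belongs to the class by (4). Under $e_0$ it nominates no rival, so its regret is at most $(1-\varepsilon)\tau r$. This proves the upper bound.

For the lower bound, apply Theorem 7 with $D=\lceil(\log T)^\kappa/\varepsilon\rceil$, $B=1$, and $\Lambda=4n/\varepsilon$. The second term of (8) is at most one, and $J/\log T\to1/\log\Lambda$.

Now take $\varepsilon=(4n)^{-1/\eta}$ for a small constant $\eta$ with $1/\eta$ an integer. Instances with $\tau\le1/\eta$ can be solved by enumeration. For all others, the two sides of (12) differ by a factor $1+O(\eta)$. Thus approximating $c(\mathcal G,e_0)$ approximates $\tau$, and (F2) applies. ∎

For comparison, the program of Komiyama et al. (2015) at $e_0$ asks that each rival be covered at rate at least $1/\log(1/\varepsilon)$. Its value is $(1-\varepsilon)\tau^*/\log(1/\varepsilon)$, given by a linear program. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time solvable program plays the same role for $c(\mathcal G,\nu)$.

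## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. COLT, 2018.
- N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. Preprint, 2025.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- S. Buccapatnam, A. Eryilmaz, and N. Shroff. Stochastic bandits with side observations on networks. SIGMETRICS, 2014.
- H. Chen, Z. Huang, S. Li, and C. Zhang. Understanding bandits with graph feedback. NeurIPS, 2021.
- C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
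- I. Dinur and D. Steurer. Analytical approach to parallel repetition. STOC, 2014.
- U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.
- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
- S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT, 2021.
- J. Komiyama, J. Honda, and H. Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. NeurIPS, 2015.
- T. Lattimore and Cs. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020a.
- T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020b.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, and X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
- L. Lovász. On the ratio of optimal integral and fractional covers. Discrete Mathematics, 1975.
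- *The price of recovery in linear bandits under predictable drift.* arXiv:2612.50364.
- L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.
- T. Tsuchiya and S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. NeurIPS, 2024.
- T. Tsuchiya, S. Ito, and J. Honda. Best-of-both-worlds algorithms for partial monitoring. ALT, 2023.
- T. Tsuchiya, S. Ito, and J. Honda. Exploration by optimization with hybrid regularizers: Logarithmic regret with adversarial robustness in partial monitoring. ICML, 2024.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- N. Young. Randomized rounding without solving the linear program. SODA, 1995.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

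## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

The loss rows are distinct because the sets are distinct. Probes have loss at least $1/2>\varepsilon$, so their cells are empty. The cell of rival $b$ is $\{\nu:\nu_b\ge1-\varepsilon\}$. The cell of the default is $\{\nu:\nu_b\le1-\varepsilon\text{ for all }b\in[n]\}$.

These cells are full-dimensional, and cells of distinct rivals are disjoint. The only neighbors are therefore the pairs $(0,b)$. The feedback of $b$ determines $L_{bx}-L_{0x}$, which gives local observability.

For the minimax bound, let $\xi=(8\varepsilon T)^{-1/2}$. Let $\mu_\pm$ put mass $\varepsilon(1\pm\xi)$ on outcome $0$ and the rest on outcome $1$. Under $\mu_+$, rival $1$ has gap $\varepsilon\xi$. Under $\mu_-$, every other action has gap at least $\varepsilon\xi$.

Bounding KL by the $\chi^2$-divergence gives $T\,\mathrm{KL}(\mu_-\|\mu_+)\le8\varepsilon\xi^2T=1$. Apply the Bretagnolle–Huber inequality to the event that rival $1$ is played more than $T/2$ times. The two regrets sum to at least $\varepsilon\xi T/(4e)=\Omega(\sqrt{\varepsilon T})$. ∎

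### A.2 Proof of Lemma 2

*Reduction to the slots.* For $a\in\{0,\dots,n\}$, let $i^*$ be the slot that $a$ eventually holds. Take $i^*=0$ if $a=0$ or if $a$ never receives a slot. Define
$$Z(a)=\mathbb E\sum_t(z_t-\hat z_{t,i^*}),\qquad W=\mathbb E\sum_tv_t.$$

Although $i^*$ is random, a slot has estimate zero while it holds the default. Thus $\hat z_{t,i^*}$ is the estimate for the slot holding $a$ in round $t$, or zero if there is none. That slot is known before the round. In a round without a probe, the conditional mean of $\hat z_{t,i^*}$ is therefore $L_{ax_t}-\varepsilon$ if $a$ holds a slot, and zero otherwise.

In a probe round, the regret against $a$ is at most $1-L_{ax_t}$. Summing over both kinds of rounds shows that $R_T(a)$ is at most $Z(a)$ plus the left side of (3).

*The FTRL bound.* Since $\psi\ge0$ on the simplex and $\lambda_t$ is nondecreasing, the standard FTRL inequality (Lattimore and Szepesvári, 2020b, Exercise 28.12) gives, for every feasible $q^\circ$,
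$$\sum_t\langle\hat z_t,q_t-q^\circ\rangle\le\lambda_T\psi(q^\circ)+\sum_t\max_q\big\{\langle\hat z_t,q_t-q\rangle-\lambda_tD_\psi(q,q_t)\big\}.$$
Here $D_\psi$ is the Bregman divergence and the maximum is over feasible $q$. Probe rounds contribute zero.

In any other round, subtracting $z_t$ from every coordinate of $\hat z_t$ leaves the maximum unchanged. Put
$$y_i=z_t\big(\mathbf 1[I_t=i]-q_{t,i}\big)/\lambda_t\in[-\tfrac12,\tfrac12].$$
Maximizing separately over each $q_i>0$ bounds that maximum by
$$\lambda_t\sum_i\big(y_i-\log(1+y_i)\big)\le\lambda_t\sum_iy_i^2=v_t/\lambda_t.$$
Since $v_t\le2$, we have $\lambda_t^2\ge\Gamma^{-1}\sum_{s\le t}v_s$. Hence $\sum_tv_t/\lambda_t\le2(\Gamma\sum_tv_t)^{1/2}$.

Let $q^\circ$ mix $e_{i^*}$ with the uniform vector, giving the latter weight $1/T$. Then $\psi(q^\circ)\le\Gamma$. The conditional means of the estimates lie in $[-\varepsilon,1-\varepsilon]$, so $\mathbb E\sum_t\langle\hat z_t,q^\circ-e_{i^*}\rangle\le1$. Using $\langle\hat z_t,q_t\rangle=z_t$ and Jensen's inequality, we obtain
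$$Z(a)\le3\Gamma+3\sqrt{\Gamma W}\qquad\text{for every }a\in\{0,\dots,n\}.\tag{13}$$

*Adversarial regime.* For $z\in[-\varepsilon,1]$, we have $z^2\le z+2\varepsilon$. Since $v_t\le2z_t^2$, this gives $W\le2Z(0)+4\varepsilon T$. Applying (13) with $a=0$ yields $W=O(\Gamma+\varepsilon T)$. Substituting back into (13) proves the first bound.

*Corrupted regime.* We claim that $W\le2Q$. If $a^*$ is the default, or is a rival that currently holds no slot, then $v_t\le2\cdot\mathbf 1[A_t\ne a^*]$. If $a^*$ is a rival holding slot $i$, the conditional mean of $v_t$ in a round without a probe is at most
$$1-\|q_t\|_2^2\le2(1-q_{t,i}).$$
The right side is twice the conditional probability that $A_t\ne a^*$, which proves the claim.

By (1) and (13), the nonnegative quantity $X=R_T+2C$ satisfies $X\le A+\sqrt{A'X}$, where $A=P+3\Gamma+2C$ and $A'=18\Gamma/\Delta_{\min}$. Therefore $X\le A+A'+\sqrt{AA'}$. Subtracting $2C$ and using $\Delta_{\min}\le1$ proves (4). ∎
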